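\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Feature Dropout via the Margin: \\ A Short Proof that Noise Improves Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does corrupting one feature help a contrastive model learn another? Tamkin, Glasgow, He and Goodman established this effect in a linear Gaussian model through a long perturbative calculation. We give a short proof with no error terms to estimate. The loss is the logistic loss of a single margin, and two Gaussian integrations by parts express the interaction between two features as the expectation of a visibly positive function. The proof gives the original theorem with constant $C=2$, under weaker assumptions and for every batch size $m\ge2$. We also settle the degenerate cases that the original statement admits but its proof does not treat.
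\end{abstract}

\section{Introduction}

A contrastive model is trained to match two views of an input. When one feature is enough to find the match, the model has little reason to learn the others. \citet{tamkin} proposed that augmentations counter this through \textit{feature dropout}, that is, by making the easy feature unreliable. Their main theorem supports the proposal in a linear model: after noise is added to one feature, a small gradient step aligns the other features better with the ground truth.

The original proof differentiates the expected gradient in the noise level. It then compares the softmax probabilities with those of a model from which two features have been removed, extracts two leading terms, and bounds seventeen error terms using exponential moments of Gaussians.

Here we show that the interaction can be \textbf{computed exactly}. The angle between a learned feature and the ground truth enters the expected loss through a single covariance, and the noise changes one other covariance. The theorem therefore concerns the sign of a mixed second derivative. Both covariances affect only the score of the positive pair, so this derivative reduces to \textbf{derivatives of the logistic loss in one variable}. Their sign can be read off from a quadratic form with nonnegative coefficients.

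Section~\ref{sec:theory} states the result, and Appendix~\ref{app:proof} contains the whole proof, which uses only calculus and Gaussian integration by parts. Appendix~\ref{app:orth} is a supplement on an exactly orthogonal starting point. The main proof does not depend on it.

\section{Exact Analysis of Feature Interactions in the Linear Contrastive Setting}
\label{sec:theory}

\subsection{Data Model and Setting}

We use the model of \citet{tamkin}. Fix unit vectors $\mu_1,\dots,\mu_K\in\R^d$ and correlations $\alpha_1,\dots,\alpha_K\in[0,1]$. A data point and its view are matrices $u,v\in\R^{K\times d}$ whose pairs of rows are independent, with
\[
(u_l,v_l)\sim\mathcal N\left(0,\begin{pmatrix}I_d&\alpha_l\mu_l\mu_l^T\\ \alpha_l\mu_l\mu_l^T&I_d\end{pmatrix}\right),\qquad l\in[K].
\]
\textit{Adding noise} to feature $k'$ replaces $v_{k'}$ by $\beta v_{k'}+\sqrt{1-\beta^2}\,\xi$, where $\beta\in[0,1)$ and $\xi\sim\mathcal N(0,I_d)$ is independent of the data. The result is the same model with $\alpha_{k'}$ lowered to $\tilde\alpha_{k'}=\beta\alpha_{k'}$.

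\paragraph{Training.} The parameter $\Theta$ has rows $\theta_1,\dots,\theta_K\in\R^d$. For a batch of $m\ge2$ independent pairs $(u^{(i)},v^{(i)})$, set
\[
z_{ij}=\sum_l(\theta_l^Tu_l^{(i)})(\theta_l^Tv_l^{(j)}),\qquad
p_{ij}=\frac{e^{z_{ij}}}{\sum_{j'}e^{z_{ij'}}},\qquad
\mathcal L_i=-\log p_{ii}.
\]
\citet{tamkin} define the loss as $\mathcal L=\mathcal L_i$ and use $\mathcal L=\sum_i\mathcal L_i$ in their appendix. We treat both, and call them the \textit{single-anchor} and the \textit{summed} loss. With $\nabla_k=\nabla_{\theta_k}\mathcal L$, one step of gradient descent with weight decay $\lambda$ gives
\[
\theta_k^+=\theta_k-\eta(\nabla_k+\lambda\theta_k).
\]
We write $\tilde\theta_k^+$ for the same step from the same $\Theta$ on the noised batch. Progress on feature $k$ is measured by the angle
\[
A(\theta)=\arccos\frac{|\mu_k^T\theta|}{\|\theta\|}.
\]

\subsection{Main Result}

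Let $c_l=\alpha_l(\mu_l^T\theta_l)^2$. This is the covariance of $\theta_l^Tu_l$ and $\theta_l^Tv_l$.

\begin{theorem}[Noise improves feature learning]\label{thm:main}
Let $k\ne k'$ and $0\le\tilde\alpha_{k'}<\alpha_{k'}$. Suppose that $\theta_k$ is not parallel to $\mu_k$, and that
\[
0<c_k\le\tfrac12,\qquad 0<c_{k'}\le1.
\]
Then for either loss and all sufficiently small $\eta>0$,
\begin{equation}\label{eq:goal}
\E\,A(\theta_k^+)>\E\,A(\tilde\theta_k^+).
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{tamkin} asserts \eqref{eq:goal} when, for a universal constant $C$,
\begin{equation}\label{eq:orig}
|\theta_k^T\mu_k|\le\frac{1-\alpha_{k'}^2}{C}\|\theta_k\|,\qquad
\|\theta_{k'}\|^3\le|\theta_{k'}^T\mu_{k'}|,\qquad
\|\theta_k\|^2\le\frac{\alpha_k(1-\alpha_{k'}^2)}{C}.
\end{equation}
Take $C=2$ and $\theta_k\ne0$. The first condition says that $\theta_k$ is not parallel to $\mu_k$. The second gives $\|\theta_{k'}\|\le1$, so $c_{k'}\le1$. The third gives $\alpha_k>0$ and $c_k\le\frac12$. \textbf{Thus Theorem~\ref{thm:main} yields the original theorem with $C=2$} whenever $\mu_k^T\theta_k$ and $\mu_{k'}^T\theta_{k'}$ are nonzero. (The arXiv statement prints $\mu_k$ in the second condition, while its proof uses $\mu_{k'}$. The deduction is valid for both.)

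\paragraph{Degenerate cases.} Read literally, \eqref{eq:orig} also allows these inner products to vanish. If $\theta_k=0$, then $\theta_k^+=0$ and the angle is undefined. If $\mu_{k'}^T\theta_{k'}=0$, then $\theta_{k'}^Tu_{k'}$ and $\theta_{k'}^Tv_{k'}$ are independent at every noise level, so the two sides of \eqref{eq:goal} are equal. They are also equal for $m=1$, when the loss is zero. These cases must therefore be excluded. The only remaining case is $\theta_k\perp\mu_k$, which the original proof does not cover because it divides by $|\mu_k^T\theta_k|$. Here the answer depends on the loss.

\begin{proposition}[Orthogonal starting point]\label{prop:orth}
Consider $\theta_k\ne0$ with $\mu_k^T\theta_k=0$, and $0\le\tilde\alpha_{k'}<\alpha_{k'}$.
\begin{enumerate}
\item[(a)] For the single-anchor loss, \eqref{eq:goal} holds for all small $\eta>0$ whenever $0<c_{k'}\le1$.
\item[(b)] For the summed loss and any $C>0$, there is such an instance, satisfying \eqref{eq:orig} and $c_{k'}>0$, in which \eqref{eq:goal} is reversed for all small $\eta>0$.
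\end{enumerate}
\end{proposition}

So the original statement holds with $C=2$ in every case, apart from degenerate ones in which no choice of $C$ makes it true.

\section{Related work}

\paragraph{Feature dropout} The closest work is \citet{tamkin}, and our references to it follow the December 2022 arXiv version. The model and the theorem are due to those authors. So are the passage to infinitesimal steps, the idea of differentiating in the correlation, and the use of Stein's lemma. We know of no other proof of their theorem. Our contribution is the reduction to a mixed derivative of a scalar function and the exact formula \eqref{eq:mixed} for it. The exact formula also covers the whole range of \eqref{eq:orig}. The original lower bound on the leading term has a factor $1-C(\|\theta_{k'}\|^2+\|\theta_k\|^2)$, which is useful only for small $\|\theta_{k'}\|$, whereas \eqref{eq:orig} allows norms up to $1$.

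\paragraph{Feature suppression} \citet{chen} demonstrate competition between features experimentally. \citet{robinson}, \citet{wen} and \citet{xue} analyze which features contrastive learning selects in other models. \citet{torralba} simplify the contrastive loss for Gaussian representations in the limit of infinite batches, while the result here concerns a fixed batch size.

\paragraph{Margins and Gaussian interpolation} Writing the contrastive loss as a logistic loss of a margin is standard; see, for example, \citet{livne}. The factor $1-p_{ii}$ that this puts in the gradient is studied by \citet{yeh}, and it underlies the intuition offered by \citet{tamkin}. Lemma~\ref{lem:diff} is an instance of the classical method of differentiating a Gaussian expectation in a covariance \citep{price,slepian}.

\section{Discussion and Conclusion}

In the linear model, feature dropout comes down to one inequality: raising the covariance of one feature reduces the benefit of raising the covariance of another. The batch size and the remaining features affect only the distribution of the margin. They cannot change the sign, because the integrand is positive at every value of the margin.

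Like the original theorem, our result concerns one small step in a linear model with independent Gaussian features. It does not compare entire training trajectories, and we have not tried to optimize the thresholds on $c_k$ and $c_{k'}$.

\appendix

\section{Full proof of the main theorem}
\label{app:proof}

\subsection{Notation and Preliminaries}

Fix $i$, let $s_l=\|\theta_l\|^2$, and discard the features with $\theta_l=0$, which do not affect the scores. The loss $\mathcal L_i$ is the logistic loss of a \textit{margin} $Z$:
\[
\mathcal L_i=\ell(Z),\qquad \ell(t)=\log(1+e^{-t}),\qquad Z=z_{ii}-\log\sum_{j\ne i}e^{z_{ij}}.
\]
Put $X_l=\theta_l^Tu_l^{(i)}/\|\theta_l\|$ and $Y_{lj}=\theta_l^Tv_l^{(j)}/\|\theta_l\|$ for $j\ne i$. The Gaussian $\|\theta_l\|\,\theta_l^Tv_l^{(i)}$ has variance $s_l^2$ and covariance $c_l$ with $X_l$, so we can write it as $c_lX_l+\sqrt{s_l^2-c_l^2}\,\xi_l$. Hence
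\begin{equation}\label{eq:Z}
Z=\sum_l\Big(c_lX_l^2+\sqrt{s_l^2-c_l^2}\,X_l\xi_l\Big)-\log\sum_{j\ne i}\exp\Big(\sum_ls_lX_lY_{lj}\Big),
\end{equation}
where all the $X_l,\xi_l,Y_{lj}$ are independent standard Gaussians. We use \eqref{eq:Z} to define
\[
F(s,c)=\E\,\ell(Z).
\]
Then $\E\mathcal L=wF$, with $w=1$ for the single-anchor loss and $w=m$ for the summed loss. Adding noise lowers $c_{k'}$ and leaves all other arguments of $F$ unchanged.

All derivatives of $\ell$ of positive order are bounded. The first derivatives of $Z$ in $\Theta$, and in $(s_l,c_l)$ where $c_l<s_l$, are locally uniformly bounded by polynomials in the Gaussian variables. This justifies differentiating under the expectations below.

\subsection{Approach and Lemmas}

\paragraph{Intuition for the proof.} At fixed norm, turning $\theta_k$ towards $\pm\mu_k$ changes only $c_k$. The speed of turning is therefore proportional to $-\partial F/\partial c_k$, and we must show that this quantity grows when $c_{k'}$ falls. The first lemma makes the reduction, the second computes derivatives in the covariances, and the third supplies the sign.

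\begin{lemma}[Change in angle]\label{lem:angle}
If $0<A(\theta_k)<\pi/2$, then as $\eta\to0$,
\[
\E A(\theta_k^+)=A(\theta_k)+\eta\,w\,\alpha_k\sin\big(2A(\theta_k)\big)\frac{\partial F}{\partial c_k}+o(\eta).
\]
\end{lemma}

\begin{lemma}[Derivative in a covariance]\label{lem:diff}
Let $f$ be smooth with $f'$ and $f''$ bounded. Let $R$ be a random variable with finite moments that does not depend on $c_l$, and suppose that $\xi_l$ is independent of $R$ together with the other variables in \eqref{eq:Z}. For $c_l<s_l$,
\[
\frac{\partial}{\partial c_l}\E[R\,f(Z)]=\E\big[R\,X_l^2\,(f'-c_lf'')(Z)\big].
\]
\end{lemma}

\begin{lemma}[Positivity]\label{lem:pos}
If $0\le a\le\frac12$ and $0\le b\le1$, then $\ell''-(a+b)\ell'''+ab\,\ell''''>0$ on $\R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumptions give $\alpha_k>0$, $0<A(\theta_k)<\pi/2$ and $c_k<s_k$. By Lemma~\ref{lem:angle}, it suffices to show that lowering $c_{k'}$ strictly lowers $\partial F/\partial c_k$. Lemma~\ref{lem:diff} gives
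\[
\frac{\partial F}{\partial c_k}=\E\big[X_k^2\,(\ell'-c_k\ell'')(Z)\big],
\]
which is continuous in $c_{k'}\in[0,s_{k'}]$. Apply the lemma again, with $R=X_k^2$ and $f=\ell'-c_k\ell''$. For $0\le c_{k'}<\min(1,s_{k'})$ we get
\begin{equation}\label{eq:mixed}
\frac{\partial^2F}{\partial c_{k'}\,\partial c_k}
=\E\Big[X_k^2X_{k'}^2\,\big(\ell''-(c_k+c_{k'})\ell'''+c_kc_{k'}\ell''''\big)(Z)\Big]>0
\end{equation}
by Lemma~\ref{lem:pos}. So $\partial F/\partial c_k$ is strictly increasing in $c_{k'}$ on $[0,\min(1,s_{k'})]$. This interval contains both the original value of $c_{k'}$ and its strictly smaller noised value.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
The angle $A$ is smooth near $\theta_k$. Its gradient $g$ there is orthogonal to $\theta_k$ and has length $1/\|\theta_k\|$. Since $A$ is also bounded (give it any value at $0$), the ratio $|A(\theta_k+h)-A(\theta_k)|/\|h\|$ is bounded over all $h\neq0$. By dominated convergence,
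\[
\frac{d}{d\eta}\E A(\theta_k^+)\Big|_{\eta=0}=-g^T\E[\nabla_k+\lambda\theta_k]=-w\,g^T\nabla_{\theta_k}F.
\]
Now $F$ depends on $\theta_k$ only through $s_k$ and $c_k=\alpha_ks_k\cos^2A$. Their derivatives along $g$ are $0$ and $-\alpha_ks_k\sin(2A)\|g\|^2=-\alpha_k\sin(2A)$. The chain rule finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Write $r=\sqrt{s_l^2-c_l^2}$. By \eqref{eq:Z},
\[
\frac{\partial Z}{\partial c_l}=X_l^2-\frac{c_l}{r}X_l\xi_l,\qquad \frac{\partial Z}{\partial\xi_l}=rX_l.
\]
Gaussian integration by parts in $\xi_l$ (Stein's lemma, $\E[\xi\,G(\xi)]=\E[G'(\xi)]$) gives $\E[RX_l\xi_lf'(Z)]=r\,\E[RX_l^2f''(Z)]$. Substitute this into $\E[Rf'(Z)\,\partial Z/\partial c_l]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $p=1/(1+e^{-t})$ and $q=1-p$, so that $\ell'=-q$ and $p'=-q'=pq$. Using $p+q=1$,
\[
\ell''=pq\,(q^2+2pq+p^2),\qquad \ell'''=pq\,(q^2-p^2),\qquad \ell''''=pq\,(q^2-4pq+p^2).
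\]
The function in the lemma therefore equals
\[
pq\,\Big[(1-a)(1-b)\,q^2+2(1-2ab)\,pq+(1+a)(1+b)\,p^2\Big].
\]
All three coefficients are nonnegative, and the last is positive.
\end{proof}

\section{The orthogonal starting point}
\label{app:orth}

Suppose $\theta_k\ne0$ and $\mu_k^T\theta_k=0$. Then $A(\theta_k^+)=\pi/2-\arcsin\big(\eta|\mu_k^T\nabla_k|/\|\theta_k^+\|\big)$. Dominated convergence, as in Lemma~\ref{lem:angle}, gives
\begin{equation}\label{eq:orth}
\E A(\theta_k^+)=\frac\pi2-\frac{\eta}{\|\theta_k\|}\,\E|\mu_k^T\nabla_k|+o(\eta).
\end{equation}
The question is now whether noise increases $\E|\mu_k^T\nabla_k|$.

\begin{proof}[Proof of Proposition~\ref{prop:orth}(a)]
We have $|\mu_k^T\nabla_k|=-R\,\ell'(Z)$ with $R=|\mu_k^T\nabla_{\theta_k}Z|$. The variable $R$ involves feature $k'$ only through $X_{k'}$ and the $Y_{k'j}$, so Lemma~\ref{lem:diff} applies with $l=k'$. Also $R>0$ almost surely. Indeed, for $j\ne i$ the Gaussian $\mu_k^Tv_k^{(j)}$ does not affect the scores, and it enters $\mu_k^T\nabla_{\theta_k}Z$ linearly with an almost surely nonzero coefficient. For $0\le c_{k'}<\min(1,s_{k'})$,
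\[
\frac{\partial}{\partial c_{k'}}\E|\mu_k^T\nabla_k|=-\E\big[RX_{k'}^2(\ell''-c_{k'}\ell''')(Z)\big]<0
\]
by Lemma~\ref{lem:pos} with $a=0$. Continuity at the endpoint and \eqref{eq:orth} give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}(b)]
\textit{The instance.} Take $d=2$, $K=n+1$, $k=1$, $k'=n+1$, and $\mu_l=e_1$ for all $l$. Fix $0<\sigma\le\min\{1/25,\,3/(4C)\}$. For $l\le n$ let $\theta_l=\sqrt\sigma\,e_2$ and $\alpha_l=1$. Let $\theta_{k'}=\sqrt\epsilon\,e_1$ with $0<\epsilon\le1$, and let $\alpha_{k'}=\frac12$ and $\tilde\alpha_{k'}=0$. Then \eqref{eq:orig} holds. We will choose $n$ large, then $m$ large, then $\epsilon$ small.

Let $a_i,b_i\in\R^n$ collect the second coordinates of the first $n$ rows of $u^{(i)},v^{(i)}$. These are independent standard Gaussian vectors, and we call their first entries $x_i,y_i$. The scores are $z_{ij}=\sigma a_i^Tb_j+\epsilon\Delta_{ij}$, where $\Delta$ is independent of these vectors and $\E\Delta=\alpha_{k'}I$. With $M=(p_{ij})-I$,
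\[
\mu_1^T\nabla_1=\sqrt\sigma\,\gamma^Th,\qquad h=My+M^Tx,
\]
where $\gamma_i=e_1^Tu_1^{(i)}=e_1^Tv_1^{(i)}$. The vector $\gamma$ is standard Gaussian and independent of $h$, so $\E|\mu_1^T\nabla_1|=\sqrt{2\sigma/\pi}\;\E\|h\|$.

At $\epsilon=0$, the vector $h$ is a nonzero analytic function of the $a_i,b_i$, so it is nonzero almost surely. Its derivative in $\epsilon$ is uniformly bounded by a polynomial in the data. Since $\partial p_{ij}/\partial z_{ii}=-p_{ii}M_{ij}$, we obtain
\[
\frac{d}{d\epsilon}\E\|h\|\Big|_{\epsilon=0}=\alpha_{k'}T,\qquad
T=\E\frac{h^T\dot h}{\|h\|},\qquad
\dot h=-DMy-M^TDx,\qquad D=\operatorname{diag}(p_{ii}),
\]
with $T$ evaluated at $\epsilon=0$. If $T>0$, then for small $\epsilon$ the noise strictly decreases $\E\|h\|$, and \eqref{eq:orth} reverses \eqref{eq:goal}. It remains to make $T$ positive.

\textit{Large batches.} Let $(a,b)$ be a copy of $(a_1,b_1)$, and now let $x,y$ denote its first entries. Define
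\[
\kappa(a,b)=e^{\sigma a^Tb-\sigma^2\|a\|^2/2},\qquad
\phi(b)=\E_a[x\,\kappa(a,b)],\qquad \psi=(1-\sigma)x+y.
\]
We have $\E_b\kappa=1$ and $\E_b[y\kappa]=\sigma x$. Also $\E\kappa^{\pm20}<\infty$, because $\E\kappa^r=\E\,e^{r(r-1)\sigma^2\|a\|^2/2}$ and $420\sigma^2<1$. Write $mp_{ij}=\kappa(a_i,b_j)/S_i$, where $S_i=\frac1m\sum_j\kappa(a_i,b_j)$. As $m\to\infty$, the law of large numbers gives $S_i\to1$, and Jensen's inequality gives $\E S_i^{-20}\le\E\kappa^{-20}$. Hence $1/S_i\to1$ in $L^{10}$.

Both $h_1$ and $m\dot h_1$ are sums of at most four averages of products. Each product has one Gaussian coordinate, at most two factors $\kappa$, and at most two factors $1/S_i$. By H\"older's inequality, replacing every $S_i$ by $1$ changes them by $o(1)$ in $L^2$. The law of large numbers, conditional on $(a_1,b_1)$, then gives
\[
h_1\to H(a_1,b_1),\qquad m\dot h_1\to J(a_1,b_1)\quad\text{in }L^2,\qquad
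\text{where } H=\phi-\psi,\quad J=\kappa\psi-\phi.
\]
By exchangeability and the law of large numbers,
\[
\sqrt m\,\frac{h^T\dot h}{\|h\|}
=\frac{\frac1m\sum_ih_i\,(m\dot h_i)}{\big(\frac1m\sum_ih_i^2\big)^{1/2}}
\longrightarrow\frac{\E[HJ]}{(\E H^2)^{1/2}}
\]
in probability. By Cauchy--Schwarz, the left side has second moment at most $\E(m\dot h_1)^2$, which is bounded. So $\sqrt m\,T$ has the same limit.

\textit{The sign.} Let $Q$ be the law of $(a,b)$ reweighted by $\kappa$. Under $Q$ we have $b=\sigma a+\zeta$ with $a,\zeta$ independent standard Gaussians, and $\psi=x+\zeta_1$. Thus $\E_Q\psi^2=2$, $\E[\phi\psi]=\E_Q[xy]=\sigma$, and $\E\phi^2=\E_Q[x\phi]$. Moreover $\E_Q[\zeta_1\mid b]=\E_Q[x\mid b]/\sigma$, so
\[
\E[HJ]=\E_Q[\phi\psi]-\E\phi^2-2+\sigma=\frac{\E\phi^2}{\sigma}-2+\sigma.
\]
Gaussian integration gives
\[
\phi(b)=\sigma(1+\sigma^2)^{-1-n/2}\,y\,\exp\frac{\sigma^2\|b\|^2}{2(1+\sigma^2)},\qquad
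\E\phi^2=\sigma^2(1-\sigma^4)^{-1-n/2}.
\]
Therefore $\E[HJ]=\sigma(1-\sigma^4)^{-1-n/2}-2+\sigma$, which is positive for large $n$. For such $n$ and all large $m$, we have $T>0$.
\end{proof}

\end{document}
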